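\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hs}{\widehat\sigma_N^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Non-negativity of the unbiased Mann-Whitney variance estimator in
several samples, with and without ties}\\[4ex]
{\sc Abstract}
\end{center}
The unbiased estimator of the Mann-Whitney variance is non-negative for all
sample sizes, with or without ties (Brunner and Konietschke, 2024). We ask
whether this remains true for $k$ samples, where the effect is the volume under
the ROC surface, $\theta=P(X_1<\dots<X_k)$, with ties broken at random. For
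$k=3$ it does. For $k\ge4$ it fails at every choice of sample sizes if ties are
allowed, and then no unbiased variance estimator is non-negative. Without ties
the answer changes. For each $k$ there is a smallest $n^*(k)$ such that the
estimator is non-negative on all data with a common sample size
$n\ge n^*(k)$. Our main result is that this threshold grows like the fourth
power of the number of samples:
$c_0k^4/\log k\le n^*(k)\le C_0k^4\log k$. Unequal sample sizes are covered up
to an almost quadratic imbalance, and a quadratic imbalance can make the
estimator negative. It is also shown that the unbiased estimator of the
covariance matrix of the relative effects is positive semidefinite on all data
if and only if $k\le3$.

\section{Introduction}

An unbiased estimator of the variance of a $U$-statistic is a difference of two
terms, and its sign is not obvious. For the Mann-Whitney statistic, such
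estimators were given by Sen (1967), Hilgers (1981) and Shirahata (1993) for
continuous distributions, and by Bamber (1975) for arbitrary distributions.
Brunner and Konietschke (2024) expressed Bamber's estimator through placements
and showed that it always lies between $0$ and an empirical version of the
upper bound of Birnbaum and Klose (1957). Thus, in two samples, unbiasedness
does not conflict with the need to take a square root.

Many studies involve more than two groups. For ordered diagnostic classes, the
Mann-Whitney effect is replaced by the probability of a correct ordering, known
as the volume or hypervolume under the ROC surface (Scurfield, 1996; Dreiseitl
et al., 2000; Nakas and Yiannoutsos, 2004). In one-way and factorial layouts it
is replaced by the vector of relative effects (Brunner et al., 2017). In both
cases an unbiased variance estimator is easily written down. We know of no
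result that says when it is non-negative.

The aim of this paper is to determine how far the two-sample property extends.
Three samples turn out to behave like two. From four samples on, ties decide
the matter. With ties, no sample size guarantees non-negativity. Without ties,
a common sample size of order $k^4$ is necessary and sufficient, up to
logarithmic factors.

Sect.~\ref{model} introduces the model and the estimator. The results are
stated in Sect.~\ref{results}, together with the derivations that are short.
Sect.~\ref{lit} relates them to earlier work, and Sect.~\ref{disc} lists what
remains open. The threshold for data without ties is proved in the Appendix.

\section{Statistical model and notations}\label{model}

\subsection{Effects in several samples}

Let $X_{ir}\sim F_i$, $r=1,\dots,n_i$, $i=1,\dots,k$, be independent, where
$k\ge2$ and all $n_i\ge2$. Put
\[
N=\sum_i n_i,\qquad m=\min_i n_i,\qquad M=\max_i n_i,\qquad
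\kappa_i=\frac1{n_i-1}.
\]
The data have \emph{no ties} if all $N$ observations are different.

Let $h(x_1,\dots,x_k)$ be the probability that $x_1,\dots,x_k$ are in
increasing order after ties have been broken at random. Thus $h=0$ unless
$x_1\le\dots\le x_k$, and in that case $h=1/\prod_j\nu_j!$, where the $\nu_j$
are the multiplicities of the distinct values. The \emph{ordering probability}
is $\theta=Eh(X_{11},\dots,X_{k1})$. For $k=2$, the kernel $h$ is the count
function $c(x,y)=\one\{x<y\}+\frac12\one\{x=y\}$.

For fixed weights $\omega_j>0$ with sum $1$, such as $n_j/N$ or $1/k$, the
\emph{relative effects} are the expectations of the kernels
$\psi_i(x_1,\dots,x_k)=\sum_j\omega_jc(x_j,x_i)$, $i=1,\dots,k$.

\subsection{The unbiased variance estimator}

Given the data, draw an observation $Y_i$ from sample $i$, and then draw $Y_i'$
from its other $n_i-1$ observations. Do this independently for $i=1,\dots,k$,
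and write $E^*$ for the expectation over these draws. The $U$-statistic with a
bounded kernel $\varphi$ is $\hth_\varphi=E^*\varphi(Y)$. Since
$E^*[\varphi(Y)\varphi(Y')]$ is unbiased for $(E\hth_\varphi)^2$, the statistic
\begin{equation}\label{def}
\hs(\varphi)=\hth_\varphi^{\,2}-E^*[\varphi(Y)\varphi(Y')]
\end{equation}
is unbiased for $\Var(\hth_\varphi)$. We write $\hth=\hth_h$ and $\hs=\hs(h)$.
For $k=2$ this is Bamber's estimator, in the form used in the appendix of
Brunner and Konietschke (2024). The unbiased estimator of the covariance matrix
of the estimated relative effects is the symmetric matrix $\widehat V_N$ with
$v'\widehat V_Nv=\hs(\sum_iv_i\psi_i)$ for all $v\in\mathbb R^k$.

Let $\varphi=\sum_{S\subset\{1,\dots,k\}}\varphi_S$ be the orthogonal
decomposition of Hoeffding (1948) under the law of $Y$, and put
$\kappa_S=\prod_{i\in S}\kappa_i$. A centered function $f$ on sample $i$
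satisfies $E^*[f(Y_i')\mid Y_i]=-\kappa_if(Y_i)$. Therefore
\begin{equation}\label{anova}
\hs(\varphi)=\sum_{S\ne\emptyset}(-1)^{|S|-1}\kappa_S\,E^*\varphi_S^2 .
\end{equation}

The following standard fact (compare Halmos, 1946) shows that the sign of
\eqref{def} settles the question for all unbiased estimators.

\begin{lemma}\label{unique}
Let $\varphi$ depend only on the order relations between its arguments. If
$\hs(\varphi)<0$ for some data set, then no non-negative statistic is unbiased
for $\Var(\hth_\varphi)$ under all $F_1,\dots,F_k$. If that data set has no
ties, then none is unbiased under all continuous $F_1,\dots,F_k$.
\end{lemma}

\noindent{\it Proof.} Let $F_i$ range over the mixtures of point masses at the
distinct values of sample $i$. In the second case, use uniform distributions on
small disjoint intervals around these values instead. The multinomial counts
are sufficient and complete, and $\hs(\varphi)$ is a function of them. Hence
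every unbiased $T$ satisfies $E(T\mid\text{counts})=\hs(\varphi)$ at every
value of the counts. \hfill$\Box$

\section{The sign of the unbiased estimator}\label{results}

\subsection{Up to three samples}

Let $f,g$ be functions on sample $i$. If $Y_i'$ is replaced by an independent
copy of $Y_i$, then $E^*[f(Y_i)g(Y_i')]$ increases by
\begin{equation}\label{step}
\kappa_i\Cov^*\big(f(Y_i),g(Y_i)\big).
\end{equation}
Suppose that there is an index $e$ such that, for each $i\ne e$, the kernel
$\varphi$ is either non-decreasing in $x_i$ throughout or non-increasing in
$x_i$ throughout. Make the replacement in $E^*[\varphi(Y)\varphi(Y')]$ for one
$i\ne e$ after another, conditioning each time on the draws from the other
samples. The two functions in \eqref{step} are then monotone in the same
direction, so their covariance is non-negative by Chebyshev's inequality.
Finally make the replacement for $i=e$. Here $f=g=E^*[\varphi\mid Y_e]$, and
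the result is $\hth_\varphi^{\,2}$. Thus
\begin{equation}\label{mono}
\hs(\varphi)\ \ge\ \kappa_eE^*\varphi_{\{e\}}^2\ \ge\ 0 .
\end{equation}

The kernel $h$ is non-increasing in $x_1$ and non-decreasing in $x_k$. For the
relative effects, write $v_i=\omega_i\gamma_i$. Then
\begin{equation}\label{contrast}
\sum_iv_i\psi_i=\text{const}+
\sum_{i<j}\omega_i\omega_j(\gamma_j-\gamma_i)\,c(x_i,x_j).
\end{equation}
This kernel is monotone in an argument with the largest $\gamma_i$ and in one
with the smallest $\gamma_i$. For $k\le3$, at most one argument is left in
either case, and we obtain the first result.

\begin{theorem}\label{three}
Let $k\le3$. For all sample sizes and all data, with or without ties,
$\hs\ge0$ and $\widehat V_N$ is positive semidefinite.
\end{theorem}

\subsection{Four or more samples including the case of ties}\label{four}

Appending a sample that lies entirely above all others changes neither $\hth$
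nor $\hs$. To obtain $\hs<0$ it is therefore enough to consider $k=4$.

Let all observations of sample 1 equal $1$ and all those of sample 4 equal $4$.
Let sample 2 take the values $1$ and $3$, with a proportion $p$ at $3$. Let
sample 3 take the values $2$ and $4$, with a proportion $q$ at $2$. In terms of
$u=\one\{x_2=3\}$ and $v=\one\{x_3=2\}$, the kernel is $4h=1+u+v-3uv$. With
$\alpha=\kappa_2p(1-p)$ and $\beta=\kappa_3q(1-q)$, formula \eqref{anova} gives
\begin{equation}\label{tied}
16\,\hs=(1-3q)^2\alpha+(1-3p)^2\beta-9\alpha\beta .
\end{equation}
Choose $n_2p$ and $n_3q$ as the integers nearest to $n_2/3$ and $n_3/3$. Then
$0<p,q<1$, and $(1-3p)^2\le n_2^{-2}\le\alpha$ and
$(1-3q)^2\le n_3^{-2}\le\beta$. Hence
\begin{equation}\label{neg}
\hs\le-\tfrac7{16}\,\alpha\beta<0 .
\end{equation}
For example, the samples $\{1,1,1\}$, $\{1,1,3\}$, $\{2,4,4\}$, $\{4,4,4\}$
give $\hth=1/3$ and $\hs=-1/144$.

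For the relative effects no ties are needed. Split each of the samples 1 and 2
into a non-empty lower and a non-empty upper part, and arrange the observations
in the order
\[
1_{\rm lower}<3<2_{\rm lower}<1_{\rm upper}<4<2_{\rm upper}<5<\dots<k .
\]
Now let $u$ and $v$ indicate the upper parts of samples 1 and 2, and take
$\gamma_2-\gamma_1=1$. Up to an additive constant, \eqref{contrast} equals
\[
-\omega_1\omega_2\,u(1-v)-\omega_1\omega_3(\gamma_3-\gamma_1)\,u
-\omega_2\omega_4(\gamma_4-\gamma_2)\,v .
\]
We can choose $\gamma_3$ and $\gamma_4$ so that this is
$\omega_1\omega_2(u-E^*u)(v-E^*v)$ plus a constant. Only the term $S=\{1,2\}$
then remains in \eqref{anova}, and it is negative. Together with
Lemma~\ref{unique}, this proves the second result.

\begin{theorem}\label{ties}
Let $k\ge4$ and let $n_1,\dots,n_k\ge2$ be arbitrary.
\begin{enumerate}
\item There are data, with ties, for which $\hs<0$. No non-negative estimator
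of $\Var(\hth)$ is unbiased under all distributions.
\item There are data without ties for which $\widehat V_N$ has a negative
eigenvalue. No positive semidefinite estimator of the covariance matrix is
unbiased under all continuous distributions.
\end{enumerate}
\end{theorem}

\subsection{Four or more samples without ties}

In the example \eqref{tied}, all first-order terms can vanish while the
second-order term does not. For the kernel $h$ this is impossible without
ties, and the question becomes how small the first-order terms can be. The
answer is our main result.

\begin{theorem}\label{main}
Let $k\ge4$.
\begin{enumerate}
\item If the data have no ties and
\begin{equation}\label{cond}
m^2\ \ge\ 10^6\,k^4M\log M ,
\end{equation}
then $\hs\ge0$, with equality only if $\hth\in\{0,1\}$.
\item There is an absolute constant $c_0>0$ such that, whenever
$2\le n\le c_0k^4/\log k$, there are data without ties with
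$n_1=\dots=n_k=n$ and $\hs<0$.
\item For every $m\ge2$ there are data without ties with smallest sample size
$m$, largest sample size $M=18m^2$, and $\hs<0$.
\end{enumerate}
Let $n^*(k)\ge2$ be the smallest integer such that $\hs\ge0$ for all data
without ties with a common sample size $n\ge n^*(k)$. Then, with an absolute
constant $C_0$,
\begin{equation}\label{thr}
c_0\,\frac{k^4}{\log k}\ \le\ n^*(k)\ \le\ C_0\,k^4\log k .
\end{equation}
\end{theorem}

Statements 1--3 are proved in the Appendix, and \eqref{thr} follows from the
first two.

\medskip\noindent{\bf Remarks}
\begin{enumerate}
\item By Statement 2, the exponent $4$ in \eqref{cond} cannot be lowered. By
Statement 3, the exponent $2$ cannot be raised. For fixed $k$, condition
\eqref{cond} holds for all large $N$ under the usual assumption
$N/n_i\le N_0<\infty$.
\item Lemma~\ref{unique} turns Statements 2 and 3 into impossibility results
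for all estimators that are unbiased under continuous distributions.
\item With ties, negative values need not be rare. Suppose that the data in
\eqref{tied} are sampled with $P(X_{21}=3)=P(X_{31}=2)=1/3$. Apart from the
event $\alpha\beta=0$, we have $\hs<0$ if and only if
$(p-\frac13)^2/\alpha+(q-\frac13)^2/\beta<1$. The left side is asymptotically
$\chi^2_2$, so $P(\hs<0)\to1-e^{-1/2}\approx0.39$ as $n_2,n_3\to\infty$.
\item The empirical Birnbaum-Klose bound $\hs\le\hth(1-\hth)/(m-1)$ holds for
every $k$. To see this, draw $m$ disjoint $k$-tuples at random, as in Hoeffding
(1963). The sum of their kernel values has conditional variance
$m\Var^*h(Y)-m(m-1)\hs\ge0$, and $\Var^*h(Y)\le\hth(1-\hth)$.
\end{enumerate}

\section{Comparison with results from the literature}\label{lit}

\subsection*{Two samples}
The closest work is Brunner and Konietschke (2024). The assertion $\hs\ge0$ and
Remark~4 are their results when $k=2$. The derivation of \eqref{mono} is a
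different proof, by the familiar device of applying Chebyshev's inequality to
one coordinate at a time.

\subsection*{General $U$-statistics}
The construction \eqref{def} is not new. It is studied by Wang and Lindsay
(2014) for one sample, where negative values are known to be possible, and by
Wang and Guo (2020) for several samples. The theorems above concern its sign
for the particular kernels of rank methods.

\subsection*{ROC surfaces and relative effects}
Variance formulas and algorithms for $\hth$ are given by Dreiseitl et al.\
(2000), Nakas and Yiannoutsos (2004) and Waegeman et al.\ (2008); see Nakas
(2014) for a review. For vectors of rank effects, one usually estimates the
asymptotic covariance matrix (Brunner et al., 2017). Dobler et al.\ (2026), in
a multivariate setting, choose such an estimator because it is positive
semidefinite. Theorem~\ref{ties} shows that, for the relative effects of four
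or more independent samples, this property excludes exact unbiasedness.

\begin{table}[h]
\caption{Is the unbiased estimator non-negative (positive semidefinite) on all
data?}
\begin{center}
\begin{tabular}{llll}\hline
 & $\hs$, ties allowed & $\hs$, no ties, $n_i=n$ & $\widehat V_N$\\ \hline
$k\le3$ & yes & yes & yes\\
$k\ge4$ & at no sample sizes & yes, from $n^*(k)=k^{4+o(1)}$ on
 & at no sample sizes\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}\label{disc}

For three ordered classes, and for the relative effects of three groups, the
unbiased estimator can be used without truncation, just as in two samples. For
four or more classes on an ordinal scale, one has to give up either exact
unbiasedness or guaranteed non-negativity. The first-order part
$\sum_i\kappa_iE^*h_{\{i\}}^2$ of \eqref{anova}, which extends the estimator of
DeLong et al.\ (1988), is non-negative and hence necessarily biased.

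Theorem~\ref{main} determines the exponent of the threshold, not its exact
value. The constant $10^6$ has not been optimized and is far too large to serve
as a sample size recommendation. The logarithmic factors in \eqref{thr} remain
open, and so does the value of $n^*(4)$. The example at the start of
Sect.~\ref{lower} shows that $n^*(4)\ge3$.

\section{Appendix: Proof of Theorem~\ref{main}}

Throughout the Appendix the data are fixed and have no ties, and we omit the
stars on $E^*$ and $P^*$. For a function $f$ on sample $i$, we write $\bar f$
or $Ef$ for $Ef(Y_i)$.

\subsection{Increasing chains}

If $\hth=0$ then $\hs=0$, so assume $\hth>0$. A \emph{chain} is a tuple
$x_1<\dots<x_k$ with $x_i$ in sample $i$. Let $\xi$ and $\xi'$ be independent
uniformly distributed chains, and let $A_i=\{\xi_i=\xi_i'\}$. Put
$\Pi=\prod_i(1-1/n_i)$. The last term in \eqref{def} is
$\hth^2\,[1-P(\bigcup_iA_i)]/\Pi$. Hence
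\begin{equation}\label{coll}
\Pi\,\hs/\hth^2=P\Big(\bigcup_iA_i\Big)-(1-\Pi).
\end{equation}
We measure the non-uniformity of the marginals of $\xi$ by
\[
\rho_i(x)=n_iP(\xi_i=x),\qquad z_i=E(1-\rho_i)_+^2,\qquad z=\sum_iz_i .
\]
Note that $E\rho_i=1$ and $h_{\{i\}}=\hth(\rho_i-1)$. The first lemma settles
the case in which $z$ is not too small.

\begin{lemma}\label{far}
If $k\ge4$ and $M\ge5$, then
$\displaystyle\ \Pi\,\hs/\hth^2\ge\frac zM-\frac{k^3\log M}{m^2}$.
\end{lemma}

\noindent{\it Proof.} Given $\xi$ and $\xi'$, retain the event $A_i$ with
probability $\min\{1,2/\rho_i(\xi_i)\}$, independently for each $i$, and call
the retained event $A_i'$. Since $\rho\min(\rho,2)\ge2\rho-1+(1-\rho)_+^2$,
\[
P(A_i')=\frac1{n_i}E[\rho_i\min(\rho_i,2)]\ge\frac{1+z_i}{n_i}.
\]
For $i<j$, summing over pairs of positive probability,
\begin{align*}
P(A_i'\cap A_j')
&\le\frac4{n_in_j}\sum_{x,y}P(\xi_j=y\mid\xi_i=x)\,P(\xi_i=x\mid\xi_j=y)\\
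&\le\frac4{m^2}\sum_x\max_yP(\xi_i=x\mid\xi_j=y).
\end{align*}
Let $\phi(x)$ be the number of chains in the first $i$ samples that end at $x$.
Given $\xi_{i+1},\dots,\xi_k$, the law of $\xi_i$ is proportional to
$\phi(x)\one\{x<\xi_{i+1}\}$. The last maximum is therefore at most
$\phi(x)/\sum_{x'\le x}\phi(x')$. The $\phi(x)$ are integers with sum at most
$M^i$, so comparison with the harmonic series bounds the sum of these ratios by
$1+i\log M$. Moreover,
\[
4\sum_{i<j}(1+i\log M)\le2k^2+\tfrac23k^3\log M\le k^3\log M .
\]
The claim follows from \eqref{coll}, Bonferroni's inequality for the $A_i'$,
and $1-\Pi\le\sum_i1/n_i$. \hfill$\Box$

\subsection{Almost uniform marginals force almost separated samples}

For $1\le i<k$, let $I_i=\one\{Y_i>Y_{i+1}\}$ and
\[
\eps_i=EI_i,\qquad a_i=E\big[E(I_i\mid Y_i)^2\big],\qquad
b_i=E\big[E(I_i\mid Y_{i+1})^2\big].
\]
Set these quantities to $0$ for $i=0$ and $i=k$. For $1\le i<k$ we have
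\begin{equation}\label{ab}
a_i\ge\eps_i/n_{i+1},\qquad b_i\ge\eps_i/n_i,\qquad
a_ib_i\ge\tfrac89\,\eps_i^3 .
\end{equation}
The first two inequalities hold because $E(I_i\mid Y_i)$ is a multiple of
$1/n_{i+1}$ and $E(I_i\mid Y_{i+1})$ is a multiple of $1/n_i$.

The third is a form of the lower bound of Birnbaum and Klose (1957), and we
include a proof. After sorting, the pairs with $I_i=1$ form a down-set
$\Lambda\subset[0,1]^2$ of area $\eps_i$, with $a_i=2\iint_\Lambda y$ and
$b_i=2\iint_\Lambda x$. If $\eps_i>0$, a map $(x,y)\mapsto(\lambda x,y/\lambda)$
makes these two integrals equal and preserves their product and the area. Among
subsets of the positive quadrant with area $\eps_i$, the integral of $x+y$ is
smallest for the triangle $x+y\le\sqrt{2\eps_i}$. Hence
$2\sqrt{a_ib_i}\ge\frac23(2\eps_i)^{3/2}$, as claimed.

\begin{lemma}\label{near}
If $kz\le10^{-6}$, then
\begin{equation}\label{zi}
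z_i\ge b_{i-1}+a_i-5(\eps_{i-1}^2+\eps_i^2),\qquad i=1,\dots,k,
\end{equation}
and
\begin{equation}\label{sums}
\sum_i(a_i+b_i)\le\tfrac32z,\qquad\sum_i\eps_i^2\le\tfrac1{20}z .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $f_1=g_k=1$ and, for the other indices,
\[
f_i(x)=P(Y_{i-1}<x\mid Y_1<\dots<Y_{i-1}),\qquad
g_i(x)=P(Y_{i+1}>x\mid Y_{i+1}<\dots<Y_k).
\]
Bars on $f_i$ and $g_i$ denote averages over sample $i$. The function $f_i$ is
non-decreasing, $g_i$ is non-increasing, and
\begin{equation}\label{rec}
\rho_i=\frac{f_ig_i}{E(f_ig_i)},\qquad
f_{i+1}(y)=\frac{E[f_i(Y_i)\one\{Y_i<y\}]}{\bar f_i}.
\end{equation}

We first show that $\bar f_i$ and $\bar g_i$ stay close to $1$. Put
$\delta_i=E(1-\rho_i)_+=E(\rho_i-1)_+\le\sqrt{z_i}$. Let $Y$ and $\tilde Y$ be
independent and uniform on sample $i$. Since
\[
P(\xi_i=x',\ \xi_{i+1}>x)=\frac{f_i(x')\,g_i(x\vee x')}{n_iE(f_ig_i)},
\]
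we obtain from \eqref{rec} and $f_i\le1$ that
\[
Ef_{i+1}(\xi_{i+1})
=\frac{E[f_i(Y)f_i(\tilde Y)g_i(Y\vee\tilde Y)]}{\bar f_i\,E(f_ig_i)}
\ge\frac{E[f_i(Y)f_i(\tilde Y)\rho_i(Y\vee\tilde Y)]}{\bar f_i}
\ge\bar f_i-2\delta_i .
\]
The last step uses
$\rho_i(Y\vee\tilde Y)\ge1-(1-\rho_i(Y))_+-(1-\rho_i(\tilde Y))_+$. The left
side equals $E(\rho_{i+1}f_{i+1})$, which is at most
$\bar f_{i+1}+\delta_{i+1}$. Summation over $i$ gives
\[
1-\bar f_i\le3\sum_j\delta_j\le3\sqrt{kz}\le\eta:=0.003 .
\]
By symmetry, $1-\bar g_i\le\eta$ as well.

Now fix $i$ and put $u=1-f_i$, $v=1-g_i$ and $w=1-f_ig_i$. For $i>1$,
\eqref{rec} and Chebyshev's inequality give
\[
P(Y_{i-1}>x)\le u(x)\le P(Y_{i-1}>x)/(1-\eta).
\]
Hence $Eu^2\ge b_{i-1}$, $\bar u\le\eps_{i-1}/(1-\eta)$ and
$\eps_{i-1}\le\bar u\le\eta$. These inequalities are trivial for $i=1$. The
same ones hold for $v$, with $a_i$ and $\eps_i$.

We have $1-\rho_i=(w-\bar w)/(1-\bar w)$ and $\max(u,v)\le w\le u+v$. Further,
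$(w-\bar w)_+^2\ge w^2-2w\bar w$ and $\max(u,v)^2\ge u^2+v^2-uv$. Since $u$ and
$v$ are monotone in opposite directions, $E(uv)\le\bar u\bar v$. Thus
\[
z_i\ge Ew^2-2\bar w^2
\ge Eu^2+Ev^2-\bar u\bar v-2(\bar u+\bar v)^2
\ge b_{i-1}+a_i-\tfrac92(\bar u^2+\bar v^2),
\]
which implies \eqref{zi}.

Finally, \eqref{ab} gives $a_i+b_i\ge1.88\,\eps_i^{3/2}$, so that
$\eps_i^2\le\sqrt\eta\,\eps_i^{3/2}\le(a_i+b_i)/30$. Summing \eqref{zi} now
yields $z\ge\frac23\sum_i(a_i+b_i)$, and \eqref{sums} follows. \hfill$\Box$

\subsection{Proof of Statement 1}

Condition \eqref{cond} implies $m\ge10^6$. If $kz>10^{-6}$, then $\hs>0$ by
Lemma~\ref{far} and \eqref{cond}.

Suppose that $kz\le10^{-6}$, and put $\eps=\sum_i\eps_i$ and
$\Delta=\sum_i\kappa_iz_i\ge z/M$. By \eqref{sums}, $\eps^2\le kz/20$, so
$\hth\ge1-\eps\ge0.999$. For a kernel $\varphi$, let
$H(\varphi)=\sum_{|S|\ge2}\kappa_SE\varphi_S^2$. Then \eqref{anova} gives
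\begin{equation}\label{DH}
\hs\ge0.99\,\Delta-H(h).
\end{equation}

Write $h=1-\sum_iI_i+R$ with $R=(\sum_iI_i-1)_+$. Non-adjacent $I_i$ are
independent, and adjacent ones are negatively correlated by Chebyshev's
inequality. Hence $ER^2\le\sum_{i\ne j}E(I_iI_j)\le\eps^2$. Also,
$H(\sum_iI_i)\le\sum_i\kappa_i\kappa_{i+1}\eps_i$. Since $\sqrt H$ is a
seminorm and $(x+y)^2\le\frac32x^2+3y^2$,
\begin{equation}\label{Hh}
H(h)\le\frac32\sum_{i<k}\kappa_i\kappa_{i+1}\eps_i+\frac{3\eps^2}{(m-1)^2}.
\end{equation}

Let $J=\{i:\eps_i>200z\}$. For $i\in J$, \eqref{sums} gives
$a_i,b_i\le\frac3{400}\eps_i$, and then \eqref{ab} gives
$a_i,b_i\ge100\eps_i^2$. If $i\in J$ and $j\notin J$, then $\eps_j<\eps_i$.
Therefore \eqref{zi} implies, for every $i$,
\[
z_i\ge0.9\,\big(a_i\one\{i\in J\}+b_{i-1}\one\{i-1\in J\}\big).
\]
By the first two inequalities in \eqref{ab},
\[
\Delta\ge0.9\sum_{i\in J}(\kappa_ia_i+\kappa_{i+1}b_i)
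\ge1.7\sum_{i\in J}\kappa_i\kappa_{i+1}\eps_i .
\]
Splitting the sum in \eqref{Hh} according to $J$ and using \eqref{cond}, we
obtain
\[
H(h)\le\frac{15}{17}\Delta+\frac{301\,kz}{(m-1)^2}
\le\Big(\frac{15}{17}+\frac{301\,kM}{(m-1)^2}\Big)\Delta\le0.9\,\Delta .
\]
By \eqref{DH}, $\hs\ge0.09\,\Delta\ge0$. If $\Delta=0$, then $z=0$, so
$\eps=0$ and $\hth=1$. \hfill$\Box$

\subsection{Proof of Statement 2}\label{lower}

Divide the line into \emph{lanes} $(\ell,\ell+1)$, $\ell=1,\dots,t$. Within
each lane, place the observations of sample $i$ below those of sample $i+1$. A
tuple is then a chain if and only if its sequence of lanes is non-decreasing.

For bounded $n$, two lanes suffice. Give each sample one observation in each
lane. Put the other observations of sample 1 above everything else, and the
other observations of samples $2,\dots,k$ below everything else. There are
$k+1$ chains and exactly two ordered pairs of disjoint chains. By \eqref{coll},
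\begin{equation}\label{stair}
\hs<0\qquad\text{if}\qquad 2/(k+1)^2>(1-1/n)^k .
\end{equation}

For large $n$ we construct $O(t)$ samples such that a random chain stays in one
lane for a long time, while each of its coordinates is almost uniform. The
first property makes the intersections of the $A_i$ large, and the second keeps
$\sum_iP(A_i)$ close to its minimum. Below, $t$ is sufficiently large and all
implied constants are absolute.

\paragraph{Step 1: Weights.}
Let $\mathcal P$ be the compact convex set of probability vectors
$p=(p_1,\dots,p_t)$ with $\max_\ell p_\ell\le2\min_\ell p_\ell$. For
$p\in\mathcal P$ and $1\le j<t$, put
\[
R_j=p_{j+1}+\dots+p_t,\qquad B_j=\max(R_j,4p_j),\qquad q_j=p_j/B_j .
\]
Let $d_j=21$ if $t-j\ge\sqrt t$, and $d_j=\lceil8\log t\rceil$ otherwise. Then
\begin{equation}\label{q}
\frac1{4(t-j)}\le q_j\le\min\Big\{\frac14,\frac2{t-j}\Big\},\qquad
q_j^{d_j-1}=O(t^{-10}),\qquad\sum_jd_j=O(t).
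\end{equation}
Each sample $i$ is assigned weights $w_i(\ell)$ on the lanes. The samples come
in three consecutive groups.
\begin{itemize}
\item The \emph{opening} consists of blocks $j=1,\dots,t-1$, where block $j$
has $d_j$ samples. They have weight $p_\ell$ on each lane $\ell<j$ and weight
$0$ on each lane $\ell>j+1$. On the lanes $(j,j+1)$, their weights are
successively
\[
(B_j/2,\,B_j/2),\quad(2p_j,\,B_j),\quad(p_j,\,B_j),\ \dots,\ (p_j,\,B_j).
\]
\item The \emph{middle} consists of $Kt$ samples with weights $p$. The integer
$K$ is an absolute constant, chosen in Step 3.
\item The \emph{closing} is the opening built from $(p_t,\dots,p_1)$, with the
order of the lanes and the order of the samples both reversed. Its $j$th block
has $d_{t-j}$ samples and acts on the lanes $(j,j+1)$. The counterpart of $q_j$
is $q_j'=p_{j+1}/\max(p_1+\dots+p_j,\,4p_{j+1})$, which is of order $1/j$.
\end{itemize}
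There are $k_0=O(t)$ samples. Each non-zero weight is at least $1/(2t)$, and
$|w_i|=\sum_\ell w_i(\ell)$ lies in $[\frac12,2]$.

\paragraph{Step 2: Paths.}
A \emph{path} is a sequence $\ell_1\le\dots\le\ell_{k_0}$ of positive weight
$\prod_iw_i(\ell_i)$. The lanes $j$ and $j+1$ both have positive weight exactly
on the index interval $T_j$ that runs from opening block $j$ to closing block
$j$, inclusive. Let $s_j$ be the number of $i\in T_j$ with $\ell_i\le j$. Paths
correspond one-to-one to the vectors $(s_1,\dots,s_{t-1})$,
$0\le s_j\le|T_j|$, for which the switching times $\min T_j+s_j$ are
non-decreasing in $j$. Up to a common factor, the weight of a path is
\[
\prod_{j=1}^{t-1}W_j(s_j),
\]
where $W_j(s)$ is the product of the first $s$ ratios $w_i(j)/w_i(j+1)$,
$i\in T_j$. These ratios form three stretches.
\begin{itemize}
\item[(a)] The first $d_j$ ratios are $1,\,2q_j,\,q_j,\dots,q_j$.
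\item[(b)] The next $\lambda_j\ge Kt$ ratios are $p_j/p_{j+1}$ times
\[
2q_{j+1},\ \tfrac12,\ 1,\dots,1,\ 2,\ 1/(2q_{j-1}').
\]
For $j=t-1$ the first two factors are replaced by $1$, and for $j=1$ the last
two. This stretch is non-decreasing. With the convention $q_t=q_0'=1$, its
product is $(q_{j+1}/q_{j-1}')(p_j/p_{j+1})^{\lambda_j}$.
\item[(c)] The last $d_{t-j}$ ratios are
$1/q_j',\dots,1/q_j',\,1/(2q_j'),\,1$.
\end{itemize}
Call $s_j$ \emph{early} if $s_j\le d_j$ and \emph{late} if
$s_j\ge|T_j|-d_{t-j}$. Let $\mathcal E_j$ and $\mathcal L_j$ be the sums of
$W_j$ over the early and the late values. By (a),
\begin{equation}\label{early}
W_j(0)=W_j(1)=1,\qquad W_j(s)=2q_j^{s-1}\quad(2\le s\le d_j).
\end{equation}
Thus $\mathcal E_j\in[2,3]$. Likewise
$\mathcal L_j=W_j(|T_j|)\,\mathcal E_j'$, where $\mathcal E_j'\in[2,3]$ is the
corresponding sum for $q_j'$ and $d_{t-j}$. It follows that
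\[
\frac{\mathcal L_j}{\mathcal E_j}
=\Gamma_j(p)\Big(\frac{p_j}{p_{j+1}}\Big)^{\lambda_j},\qquad
\Gamma_j(p)=\frac{\mathcal E_j'}{\mathcal E_j}\cdot
\frac{q_j^{\,d_j-1}\,q_{j+1}}{(q_j')^{\,d_{t-j}-1}\,q_{j-1}'} .
\]

\paragraph{Step 3: Choice of $p$.}
For $\sqrt t\le j\le t-\sqrt t$, \eqref{q} gives
$|\log\Gamma_j|\le21\,|\log(j/(t-j))|+O(1)$. For the other $O(\sqrt t)$ indices,
$|\log\Gamma_j|=O(\log^2t)$. Therefore $\sum_j|\log\Gamma_j|\le C_1t$ on
$\mathcal P$, where $C_1$ does not depend on $K$. Choose $K$ such that
$C_1t/(Kt-1)\le\log2$.

Define a probability vector $\tilde p$ by
$\tilde p_j/\tilde p_{j+1}=\Gamma_j(p)^{-1/(\lambda_j-1)}$. The map
$p\mapsto\tilde p$ is continuous and sends $\mathcal P$ into itself. By
Brouwer's theorem it has a fixed point, which we take as $p$ from now on. It
satisfies
\begin{equation}\label{fix}
\mathcal L_j/\mathcal E_j=p_j/p_{j+1}\in[\tfrac12,2],\qquad j=1,\dots,t-1 .
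\end{equation}

\paragraph{Step 4: Regular paths.}
A path is \emph{regular of type $\ell$} if $s_j$ is early for $j<\ell$ and late
for $j\ge\ell$. Every vector $(s_j)$ of this kind has non-decreasing switching
times. The total weight of type $\ell$ is thus
$\prod_{j<\ell}\mathcal E_j\prod_{j\ge\ell}\mathcal L_j$, and by \eqref{fix} it
is proportional to $p_\ell$. A path of type $\ell$ is in lane $\ell$ throughout
the middle.

The other paths are negligible. By (b), $\log W_j$ is convex on
$[d_j,\,|T_j|-d_{t-j}]$. By \eqref{q} and \eqref{fix}, at both ends of this
interval $W_j=O(t^{-10})\min(\mathcal E_j,\mathcal L_j)$. The values that are
neither early nor late therefore have total weight
$O(t^{-9})\min(\mathcal E_j,\mathcal L_j)$. On any path a late $s_j$ cannot
precede an early one. So there is an $\ell$ such that $s_j$ is not late for
$j<\ell$ and not early for $j\ge\ell$. Consequently, the weight of all paths is
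at most
\begin{equation}\label{irr}
\big(1+O(t^{-9})\big)^t=1+O(t^{-8})
\end{equation}
times the weight of the regular paths.

\paragraph{Step 5: Marginals.}
Choose a regular path with probability proportional to its weight, and let
$\pi_i^0$ be the law of $\ell_i$. Put
\[
e_i=\sum_{\ell:\,w_i(\ell)>0}\frac{(\pi_i^0(\ell)-w_i(\ell))^2}{w_i(\ell)} .
\]
In the middle, $e_i=0$. For the $s$th sample of opening block $j$, we have
$\pi_i^0(\ell)=p_\ell$ for $\ell<j$, and
\[
\pi_i^0(j)=p_j+R_j\gamma_s,\qquad\pi_i^0(j+1)=R_j(1-\gamma_s),\qquad
\gamma_s=\frac1{\mathcal E_j}\sum_{s'=s}^{d_j}W_j(s').
\]
By \eqref{early}, $\gamma_1=\frac12+O(q_j)$, $\gamma_2=q_j+O(q_j^2)$, and
$\gamma_s\le\frac43q_j^{s-1}$ for $s\ge3$.

If $B_j=R_j$, then $R_jq_j=p_j$. Comparison with the weights of Step 1 gives
$e_i=O(p_jq_j)$ for $s=1,2$ and $e_i=O(p_jq_j^{2s-4})$ for $s\ge3$. Such a
block contributes $O(p_jq_j)=O(1/(t(t-j)))$ to $\sum_ie_i$. If $B_j>R_j$, then
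$t-j<8$, and each of the $O(\log t)$ samples of the block has $e_i=O(1/t)$. The
closing is treated symmetrically. Hence
\begin{equation}\label{cost}
\sum_ie_i=O(t^{-1}\log t).
\end{equation}

\paragraph{Step 6: The data.}
Let $n\ge t^3$. Round the numbers $nw_i(\ell)/|w_i|$ up or down to integers
$n_i(\ell)$ with sum $n$, and give sample $i$ exactly $n_i(\ell)$ observations
in lane $\ell$. The relative rounding errors are $O(t/n)$. Apart from a common
factor, they change each path weight by a factor $1+O(t^2/n)=1+O(1/t)$. By
\eqref{irr}, the lane of $\xi_i$ has the law
\[
\pi_i(\ell)=\pi_i^0(\ell)\big(1+O(1/t)\big)+O(t^{-8}).
\]
Given its lanes, the coordinates of $\xi$ are independent and uniform within
these lanes. With $\mu_i(\ell)=n_i(\ell)/n$, it follows that
\[
nP(A_i)-1=\sum_\ell\frac{(\pi_i(\ell)-\mu_i(\ell))^2}{\mu_i(\ell)}
=O(e_i+t^{-2}).
\]
Here we split $\pi_i-\mu_i$ into $\pi_i-\pi_i^0$, $\pi_i^0-w_i/|w_i|$ and
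$w_i/|w_i|-\mu_i$. For the second part we used
$\sum_\ell(\pi_i^0-w_i/|w_i|)^2/w_i=e_i+2-|w_i|-1/|w_i|\le e_i$.

Let $S_r$ be the sum of the probabilities of all $r$-fold intersections of the
$A_i$. By \eqref{cost},
\[
S_1=\frac{k_0}n+O\Big(\frac{\log t}{tn}\Big).
\]
The lanes of $\xi$ form a regular path of type $\ell$ with probability at least
$p_\ell/2$, and $n_i(\ell)\le2np_\ell$ in the middle. Counting only pairs of
middle samples gives
\[
S_2\ge\binom{Kt}2\sum_{\ell=1}^t\frac{(p_\ell/2)^2}{(2np_\ell)^2}
\ge\frac{t^3}{64n^2}.
\]
Given the lanes of both chains, the $A_i$ are independent and have
probabilities $O(t/n)$. Thus $S_3\le S_1k_0^2\,O(t^2/n^2)=O(t^2/n^2)$. Finally,
$1-\Pi\ge k_0/n-k_0^2/n^2$. Since $P(\bigcup_iA_i)\le S_1-S_2+S_3$, identity
\eqref{coll} yields
\[
\Pi\,\hs/\hth^2\le O\Big(\frac{\log t}{tn}\Big)-\frac{t^3}{64n^2}
+O\Big(\frac{t^2}{n^2}\Big).
\]
Hence there are absolute constants $t_0,c_1,C_2>0$ such that $k_0\le C_2t$ and
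\[
\hs<0\qquad\text{whenever}\qquad t\ge t_0\quad\text{and}\quad
t^3\le n\le c_1t^4/\log t .
\]

\paragraph{Step 7: Conclusion.}
Given $n$, take the smallest $t\ge3$ with $n\le c_1t^4/\log t$. If $n$ is at
least some absolute constant $n_0$, then $t\ge t_0$ and $n\ge t^3$. If moreover
$n\le c_0k^4/\log k$ with $c_0$ sufficiently small, then $C_2t\le k$. Appending
$k-k_0$ separated samples, as in Sect.~\ref{four}, gives the required data.

Now let $2\le n<n_0$. For sufficiently small $c_0$, the inequality
$2\le c_0k^4/\log k$ forces $k$ to be so large that
$2/(k+1)^2>(1-1/n_0)^k$. Then \eqref{stair} applies. \hfill$\Box$

\subsection{Proof of Statement 3}

It suffices to take $k=4$. Start from the data leading to \eqref{neg}, with
$n_2=n_3=m$. Here $p=q\in[\frac14,\frac12]$, so
$\alpha=\beta\ge3/(16(m-1))$. Replace sample 1 by $M/2$ observations at $0$ and
$M/2$ at $3/2$. Replace sample 4 by $M/2$ observations at $7/2$ and $M/2$ at
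$5$. Then perturb all values slightly to remove the ties within the samples.

The conditional expectation $E(h\mid Y_2,Y_3)$ is again $(1+u+v-3uv)/4$. The
terms of \eqref{anova} with $S\subset\{2,3\}$ are therefore unchanged. All
other terms have $\kappa_S\le1/(M-1)$, and the variance of $h(Y)$ is at most
$1/4$. For $M=18m^2$ we conclude that
\[
\hs\le-\frac{63}{4096\,(m-1)^2}+\frac1{4(M-1)}<0 . \tag*{$\Box$}
\]

\section{References}

\begin{description}
\item Bamber D (1975) The area above the ordinal dominance graph and the area
below the receiver operating characteristic graph. J Math Psychol 12: 387--415.
\item Birnbaum ZW, Klose OM (1957) Bounds for the variance of the Mann-Whitney
statistic. Ann Math Stat 28: 933--945.
\item Brunner E, Konietschke F (2024) An unbiased rank-based estimator of the
Mann-Whitney variance including the case of ties. arXiv:2409.05038.
\item Brunner E, Konietschke F, Pauly M, Puri ML (2017) Rank-based procedures
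in factorial designs: hypotheses about non-parametric treatment effects.
J R Stat Soc B 79: 1463--1485.
\item DeLong ER, DeLong DM, Clarke-Pearson DL (1988) Comparing the areas under
two or more correlated receiver operating characteristic curves: a
nonparametric approach. Biometrics 44: 837--845.
\item Dobler D, Kuhn J-T, Amro L, Sattler P (2026) Quasi-randomization
inference for multivariate Mann-Whitney effects: potential finite-sample
validity and random missingness. arXiv:2609.07435.
\item Dreiseitl S, Ohno-Machado L, Binder M (2000) Comparing three-class
diagnostic tests by three-way ROC analysis. Med Decis Making 20: 323--331.
\item Halmos PR (1946) The theory of unbiased estimation. Ann Math Stat 17:
34--43.
\item Hilgers R (1981) On an unbiased variance estimator for the
Wilcoxon-Mann-Whitney statistic based on ranks. Biom J 23.
\item Hoeffding W (1948) A class of statistics with asymptotically normal
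distribution. Ann Math Stat 19: 293--325.
\item Hoeffding W (1963) Probability inequalities for sums of bounded random
variables. J Am Stat Assoc 58: 13--30.
\item Nakas CT (2014) Developments in ROC surface analysis and assessment of
diagnostic markers in three-class classification problems. REVSTAT 12: 43--65.
\item Nakas CT, Yiannoutsos CT (2004) Ordered multiple-class ROC analysis with
continuous measurements. Stat Med 23: 3437--3449.
\item Scurfield BK (1996) Multiple-event forced-choice tasks in the theory of
signal detectability. J Math Psychol 40: 253--269.
\item Sen PK (1967) A note on asymptotically distribution-free confidence
bounds for $P(X<Y)$ based on two independent samples. Sankhya A 29: 95--102.
\item Shirahata S (1993) Estimate of variance of Mann-Whitney statistic.
J Jap Soc Comp Stat 6: 1--10.
\item Waegeman W, De Baets B, Boullart L (2008) On the scalability of ordered
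multi-class ROC analysis. Comput Stat Data Anal 52: 3371--3388.
\item Wang Q, Guo A (2020) An efficient variance estimator of AUC and its
applications to binary classification. Stat Med 39: 4281--4300.
\item Wang Q, Lindsay B (2014) Variance estimation of a general U-statistic
with application to cross-validation. Stat Sinica 24: 1117--1141.
\end{description}

\end{document}
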